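# A short convergence proof for the average block nonlinear Kaczmarz method with adaptive momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ding, Wang and Zou on the average block nonlinear Kaczmarz method with adaptive momentum (ABNKAm) asserts exponential convergence to the solution nearest the initial point, with an explicit accelerated rate. We give a short, self-contained proof with the same constants. Consecutive steps of the method are orthogonal, and the ratio of their lengths is determined by the momentum parameter and one angle. The hypotheses bound both quantities, so convergence follows by summing a geometric series. No error recursion or singular value estimate is needed, the assumed bound on the condition numbers is not used, and the resulting rate is better. The companion theorem for a safeguarded variant is false as stated. We give a counterexample and prove a corrected version.

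**Key words.** nonlinear systems, block Kaczmarz method, heavy ball momentum, tangential cone condition

## 1. Introduction

We are concerned with the iterative solution of
$$F(x)=0, \tag{1.1}$$
where $F=(F_1,\dots,F_m)^T$ is a differentiable function of $x\in\mathbb R^n$.

The method of Kaczmarz [6] and its nonlinear versions [12] process one equation per step. Xiao and Yin [13] average the corrections from a greedily chosen block of equations, which requires no pseudoinverse. Jiang, Bao, Xing and Li [5] combine such block steps with Polyak's heavy ball term [11], using a fixed momentum parameter. For linear problems, both the step size and the momentum parameter can be computed by minimizing the next error; see Zeng, Han, Su and Xie [14], and also [3, 10]. Ding, Wang and Zou [2] carried this rule over to (1.1), obtaining ABNKAm. Their main result, [2, Theorem 3.10], is the estimate
$$\|x_{k+1}-x_*\|^2\le q^k(1+\xi)\|x_0-x_*\|^2,\qquad q<d^2<1. \tag{1.2}$$
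Here $x_*$ is the solution nearest to $x_0$, and $d$ is the smallest possible value of the convergence factor quoted in [2] for the method without momentum.

The only earlier argument for (1.2) that we know is the one in [2]. Like [5], it follows the pattern of Loizou and Richtárik [9]. The squared error $E_{k+1}=\|x_{k+1}-x_*\|^2$ is split into four terms, which are estimated using singular values to reach
$$E_{k+1}\le b_1E_k+b_2E_{k-1}. \tag{1.3}$$
A recurrence lemma and a convergence theorem for the method without momentum are then invoked. This argument has a gap: the smallest nonzero singular value of a Jacobian block is applied to a vector that need not lie in the row space of that block. Indeed, (1.3) can fail at a step where all the hypotheses hold (Example 4.1).

We estimate the steps instead of the errors. If $\beta_k$ is the momentum parameter and $\theta_k$ is the angle between the block gradient and the previous step, then a right triangle gives
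$$\|x_{k+1}-x_k\|\cot\theta_k=\beta_k\|x_k-x_{k-1}\|. \tag{1.4}$$
The orthogonality behind (1.4) is known. It is built into the constructions of [2, 14], it is recorded for a related method in [8], and the underlying deflection of the gradient goes back at least to Camerini, Fratta and Maffioli [1]. Our observation is that (1.4) turns the hypotheses of [2] into a contraction of the step lengths. The results are as follows.

- We prove [2, Theorem 3.10] in full, with a smaller rate and without using its bound on the condition numbers (Theorem 3.5). The proof needs only the elementary Lemmas 3.2–3.4, all proved below.
- Independently of that proof, we show that the companion result [2, Theorem 3.13] is false as stated (Example 4.2). We prove its estimate under two additional hypotheses (Theorem 3.7).

Section 2 recalls the algorithms and Section 3 contains the proofs. The counterexamples are in Section 4, and Section 5 concludes.

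## 2. The average block nonlinear Kaczmarz method with momentum

### 2.1. General framework

Norms are Euclidean for vectors and spectral for matrices. Given $\theta\in(0,1]$, the block selected at $x_k$ is
$$\mathcal J_k=\{i:\ |F_i(x_k)|^2\ge\theta\max\nolimits_j|F_j(x_k)|^2\}.$$
We abbreviate
$$f_k=F_{\mathcal J_k}(x_k),\qquad A_k=F'_{\mathcal J_k}(x_k),\qquad g_k=A_k^Tf_k,\qquad p_k=x_k-x_{k-1},$$
with $p_0=0$. The block contains a largest residual, so $\|F(x_k)\|_\infty\le\|f_k\|$. The analysis in [2] uses averaging weights proportional to $\|\nabla F_i(x_k)\|^2$. With their normalization absorbed into the step size, the iteration is
$$p_{k+1}=-a_kg_k+\beta_kp_k. \tag{2.1}$$
A *plain step* has $a_k=\|f_k\|^2/\|g_k\|^2$ and $\beta_k=0$.

### 2.2. The method with adaptive momentum

For $k\ge1$, let $\theta_k\in[0,\pi]$ be the angle between $g_k$ and $p_k$, and put
$$\Delta_k=\|g_k\|^2\|p_k\|^2-\langle g_k,p_k\rangle^2=\|g_k\|^2\|p_k\|^2\sin^2\theta_k.$$
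When $\Delta_k\ne0$, a *momentum step* is (2.1) with
$$a_k=\frac{\|f_k\|^2\|p_k\|^2}{\Delta_k},\qquad \beta_k=\frac{\|f_k\|^2\langle g_k,p_k\rangle}{\Delta_k}. \tag{2.2}$$

**Algorithm 2.1** (ABNKAm, [2, (2.15)]). Take a plain step at $k=0$ and a momentum step at every $k\ge1$.

**Algorithm 2.2** (safeguarded variant, [2, (2.16)]). Fix $\varepsilon,\beta_{\max}>0$ and take a plain step at $k=0$. At $k\ge1$, take the momentum step if $\Delta_k\ge\varepsilon$ and (2.2) gives $\beta_k\in(0,\beta_{\max})$. Otherwise take the plain step.

Convergence statements refer to the whole sequence, with no truncation by a residual tolerance. If an exact zero $x_L$ is reached, we set $x_k=x_L$ for $k>L$, and conditions on the steps are imposed only for $k<L$.

## 3. Convergence analysis

We use the following part of the assumptions of [2]. The balls may be taken all open or all closed.

**Hypothesis 3.1.** The function $F$ is differentiable on $B=B_{\delta_0}(x_0)$, and the following hold.

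(i) There is $\eta\in(0,\frac12)$ such that, for all $i$ and all $x,\tilde x\in B$,
$$|F_i(x)-F_i(\tilde x)-\nabla F_i(x)^T(x-\tilde x)|\le\eta|F_i(x)-F_i(\tilde x)|.$$

(ii) $F$ has a zero in $B_{\delta_0/4}(x_0)$. We denote by $x_*$ a zero nearest to $x_0$.

(iii) $N:=\ker F'(x_*)\subseteq\ker F'(x)$ for all $x\in B_{\delta_0/2}(x_*)$.

Write $e_k=x_k-x_*$. By (ii), points within distance $4\|e_0\|$ of $x_0$ lie in $B$, and points within distance $2\|e_0\|$ of $x_*$ lie in $B_{\delta_0/2}(x_*)\subseteq B$. By (iii), $g_k\in N^\perp$ whenever $x_k\in B_{\delta_0/2}(x_*)$. Squaring (i) and summing over an index set $\mathcal J$ gives
$$\|F_{\mathcal J}(x)-F_{\mathcal J}(\tilde x)-F'_{\mathcal J}(x)(x-\tilde x)\|\le\eta\|F_{\mathcal J}(x)-F_{\mathcal J}(\tilde x)\|. \tag{3.1}$$
The next two facts are standard; see [4, 7] for the first and [13] for the second.

**Lemma 3.2.** *Assume Hypothesis 3.1.*

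(i) *A point $x\in B$ is a zero of $F$ if and only if $x-x_*\in N$. Moreover $e_0\in N^\perp$, so the nearest zero is unique.*

(ii) *If $x_k\in B$ and $F(x_k)\ne0$, then $g_k\ne0$, and a plain step gives $\|e_{k+1}\|\le\|e_k\|$.*

*Proof.* (i) The equivalence follows from $\|F(x)-F'(x_*)(x-x_*)\|\le\eta\|F(x)\|$, a case of (3.1). For $v\in N$, the point $x_*+tv$ is therefore a zero for all small $|t|$. Minimality of $\|x_0-x_*\|$ forces $\langle e_0,v\rangle=0$.

(ii) By (3.1), $\|f_k-A_ke_k\|\le\eta\|f_k\|$. Hence $\langle g_k,e_k\rangle=\langle f_k,A_ke_k\rangle>\frac12\|f_k\|^2$. Thus $g_k\ne0$, and $\|e_{k+1}\|^2=\|e_k\|^2-a_k(2\langle g_k,e_k\rangle-\|f_k\|^2)\le\|e_k\|^2$. ∎

### 3.1. Convergence analysis of Algorithm 2.1

We begin with the identity (1.4).

**Lemma 3.3.** *Every momentum step satisfies*
$$\langle p_{k+1},p_k\rangle=0,\qquad \langle p_{k+1},g_k\rangle=-\|f_k\|^2,\qquad \|p_{k+1}\|\cot\theta_k=\beta_k\|p_k\|.$$

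*Proof.* For the first two identities, take the inner product of (2.1) with $p_k$ and with $g_k$, and insert (2.2). It follows that $a_kg_k=\beta_kp_k-p_{k+1}$ is an orthogonal decomposition, with $a_k>0$. Hence $\beta_k\|p_k\|=a_k\|g_k\|\cos\theta_k$ and $\|p_{k+1}\|=a_k\|g_k\|\sin\theta_k$. ∎

We now recall the constants of [2]. For parameters $\gamma$, $K$ and $\beta:=\beta_{\max}$, let
$$d=1-\frac{1-2\eta}{1+\eta^2},\qquad w=(1+\eta^2)(1-d^2)=\frac{1-2\eta^2-4\eta^3}{1+\eta^2},\qquad c=\frac{1-2\eta\gamma}{(1+\eta^2)K^2\gamma^2},$$
$$b_1=1+3\beta+2\beta^2-c,\qquad b_2=\beta+2\beta^2,\qquad q=\frac{b_1+\sqrt{b_1^2+4b_2}}2,\qquad \xi=q-b_1.$$
Note that $0<d<1$. Let $\varepsilon_0$ be the positive root of $h(t)=wt^2+2\eta t-1$. The admissible parameters are
$$\varepsilon_0/2<\gamma<\varepsilon_0,\qquad 1\le K<C_1,\qquad 0<\beta<C_2, \tag{3.2}$$
where $C_1=\sqrt{(1-2\eta\gamma)/(w\gamma^2)}$ and
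$$C_2=\min\left\{\frac{\sqrt{(1+3d^2)^2+8(1+d^2)(d^4+d^2c-d^2)}-(1+3d^2)}{4(1+d^2)},\ \frac{\sqrt{1+c}-1}2\right\}.$$

Two misprints in [2] have been corrected here. The symbol $\delta$ in its formula for $b_1$ stands for $\gamma$. Also, its formula for $\varepsilon_0$ lacks a leading minus sign and as printed exceeds $1$, although $\varepsilon_0<1$ is asserted. The printed value would admit no further parameters, because $C_1>1$ already forces $h(\gamma)<0$.

Our rate is the number $\rho$ defined by
$$\tau=\frac1\gamma-1,\qquad \rho=\frac{\beta}{\sqrt\tau}.$$
The following lemma compares it with the constants above.

**Lemma 3.4.** *Under (3.2), we have $\xi>0$ and*
$$\rho^2<q<d^2,\qquad \rho^2<\tfrac38,\qquad 16\rho^4<q(1+\xi).$$

*Proof.* The condition $K<C_1$ means $c>1-d^2$. The first entry of $C_2$ is then the only positive root, in $\beta$, of
$$d^2b_1+b_2-d^4=2(1+d^2)\beta^2+(1+3d^2)\beta-d^2(d^2+c-1),$$
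so this expression is negative. Since $q$ is the only positive root of $t^2-b_1t-b_2$, we get $q<d^2$ and $q\xi=b_2$. In particular $\xi>b_2>0$.

We have $h(1)=(1+\eta^2)d(1-d)>0$, while $w\le1-3\eta^2$ gives $25h(\frac45)\le-48\eta^2+40\eta-9<0$. Thus $\frac45<\varepsilon_0<1$, and so $0<\tau<\frac32$. Next,
$$c\le\frac{(\gamma^{-2}-1)+(1-2\eta)}{1+\eta^2}\le\gamma^{-2}-d<(1+\tau)^2-q.$$
Substituting this in $\xi=q-b_1$ yields
$$\beta+2\beta^2<\xi<\tau^2+2\tau-3\beta-2\beta^2. \tag{3.3}$$

The outer terms of (3.3) give $(1+2\beta)^2<(1+\tau)^2$. Hence $\rho^2<\beta/2<\tau/4<\frac38$. The upper bound in (3.3) and $\tau<\frac32$ give
$$\beta\xi/\tau<\beta(2+\tau-3\beta/\tau)<2\beta+\beta(\tfrac32-2\beta)<2\beta+1.$$
Multiplying by $\beta$, we obtain $\rho^2\xi<b_2=q\xi$, so $\rho^2<q$. Finally,
$$16\rho^4<3\rho^2+8\rho^4<q+\beta+2\beta^2=q(1+\xi).\qquad∎$$

**Theorem 3.5.** *Assume Hypothesis 3.1 and (3.2). Let $\{x_k\}$ be generated by Algorithm 2.1, and suppose that for every $k\ge1$ we have $\Delta_k\ne0$ and*

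(C2) $0<\beta_k<\beta_{\max}$,

(C3) $\sin^2\theta_k\le\gamma$.

*Then $\rho^2<q<d^2<1$, and for all $k\ge0$:*

(i) $x_k\in B_{\delta_0/2}(x_*)\subseteq B_{\delta_0}(x_0)$ *and* $x_k-x_*\in(\ker F'(x_*))^\perp$;

(ii) $\|x_{k+1}-x_*\|^2\le q^k(1+\xi)\|x_0-x_*\|^2$;

(iii) $\|x_k-x_*\|\le4\rho^k\|x_0-x_*\|$.

Parts (i) and (ii), together with $q<d^2<1$, are the conclusions of [2, Theorem 3.10]. That theorem also assumes the condition number bound (C1), $\kappa(A_k)\le K$, which we do not need.

*Proof. Step 1: the iterates converge to a zero.* Condition (C3) says that $\cot^2\theta_k\ge\tau$. Lemma 3.3 and (C2) therefore give, for $k\ge1$,
$$\|p_{k+1}\|\le\rho\|p_k\|,\qquad \|p_k+p_{k+1}\|\le\sqrt{1+\rho^2}\,\|p_k\|.$$
By Lemma 3.2(ii), $\|e_1\|\le\|e_0\|$, so $\|p_1\|\le2\|e_0\|$. Group the sum $x_\ell-x_k=p_{k+1}+\dots+p_\ell$ in consecutive pairs, with possibly one term left over. Since $\rho^2<\frac38$, we obtain
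$$\|x_\ell-x_k\|\le\frac{\sqrt{1+\rho^2}}{1-\rho^2}\,\rho^k\|p_1\|\le4\rho^k\|e_0\|\qquad(\ell\ge k\ge0). \tag{3.4}$$
Thus the iterates lie in $B$ and converge to some $\bar x\in B$. By Lemma 3.3, $\|f_k\|^2=-\langle f_k,A_kp_{k+1}\rangle$. Together with (3.1), this gives
$$\|F(x_k)\|_\infty\le\|f_k\|\le\|A_kp_{k+1}\|\le(1+\eta)\|F(x_{k+1})-F(x_k)\|\longrightarrow0.$$
Hence $F(\bar x)=0$, and $\bar x-x_*\in N$ by Lemma 3.2(i).

*Step 2: proof of* (i) *and* (iii). We know that $e_0\in N^\perp$. Suppose that $e_0,\dots,e_k\in N^\perp$. Then $e_k\perp\bar x-x_*$, so (3.4) gives
$$\|e_k\|\le\|e_k-(\bar x-x_*)\|=\|x_k-\bar x\|\le4\rho^k\|e_0\|.$$
For $k\ge2$ the right side is at most $2\|e_0\|$, and for $k\le1$ we already have $\|e_k\|\le\|e_0\|$. So $x_k\in B_{\delta_0/2}(x_*)$, whence $g_k\in N^\perp$. By (2.1), $e_{k+1}\in N^\perp$, which closes the induction.

*Step 3: proof of* (ii). For $k=0$, use $\|e_1\|\le\|e_0\|$. For $k\ge1$, part (iii) and Lemma 3.4 give
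$$\|e_{k+1}\|^2\le16\rho^4\,(\rho^2)^{k-1}\|e_0\|^2\le q^k(1+\xi)\|e_0\|^2.\qquad∎$$

**Remark 3.6.** The first step enters only through $x_1\in x_0+\mathbb Rg_0$ and $\|e_1\|\le\|e_0\|$. The proof therefore also covers the exact line minimization [2, (2.7)] as a first step.

### 3.2. Convergence analysis of Algorithm 2.2

The proof of the main theorem is complete, and we turn to its companion. Put
$$\varepsilon_1=\min\Big\{\varepsilon_0,\ \big(\eta+\sqrt{2\eta^2+2\eta}\big)^{-1}\Big\},\qquad b_3=1-\frac{1-2\eta}{(1+\eta^2)K^2},$$
and let $t_k$ be the number of plain steps with index in $\{1,\dots,k\}$.

In [2, Theorem 3.13], $\gamma\in(\varepsilon_1/2,\varepsilon_1)$, and $K$ and $\beta$ lie below certain thresholds $C_3\le C_1$ and $C_4\le C_2$. The hypotheses are (C1), (C3) and $0\le\beta_k<\beta$, where $\kappa$ is the ratio of the extreme nonzero singular values. The theorem asserts that $b_3+\xi<1$ and
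$$\|e_{k+1}\|^2\le q^{k-t_k}(b_3+\xi)^{t_k}(1+\xi)\|e_0\|^2. \tag{3.5}$$
Both assertions can fail (Example 4.2). We therefore assume the first, and replace (C1) by the inequality that the argument in [2] actually uses:

(C1′) $\|A_k\|\,\|e_k\|\le K\|A_ke_k\|$.

This follows from (C1) when, for instance, $A_k$ has full column rank. Under (C1′), the recursion (1.3) of [2] is valid, and we solve it with the weighted sum used in [2, 9].

**Theorem 3.7.** *Assume Hypothesis 3.1, $\varepsilon_1/2<\gamma<\varepsilon_1$, $1\le K<C_1$, $0<\beta<C_2$ and $b_3+\xi<1$. Suppose that every step of Algorithm 2.2 satisfies* (C1′) *and every momentum step satisfies* (C3). *Then $q<d^2$, conclusion* (i) *of Theorem 3.5 holds, and whenever $F(x_k)\ne0$,*
$$\|e_{k+1}\|^2\le q^{k-t_k}(b_3+\xi)^{t_k+1}\|e_0\|^2.$$
*In particular (3.5) holds, and its right side tends to zero geometrically.*

*Proof.* The first paragraph of the proof of Lemma 3.4 applies unchanged, so $q<d^2$ and $q\xi=b_2$.

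Suppose that $x_k\in B$ and $F(x_k)\neq0$. Put $E_k=\|e_k\|^2$ and $y=A_ke_k$. Let $T_k=\cot^2\theta_k$ for a momentum step and $T_k=0$ for a plain step. In both cases, the definitions and Lemma 3.3 give
$$\|p_{k+1}\|^2=a_k\|f_k\|^2,\qquad \beta_k^2\|p_k\|^2=T_ka_k\|f_k\|^2,\qquad a_k=(1+T_k)\frac{\|f_k\|^2}{\|g_k\|^2}\ge\frac{1+T_k}{\|A_k\|^2}.$$
Expanding $\|e_k+p_{k+1}\|^2$, we find
$$E_{k+1}=\|e_k+\beta_kp_k\|^2-a_k\big(\|y\|^2-\|f_k-y\|^2+T_k\|f_k\|^2\big). \tag{3.6}$$

By (3.1), $\|f_k-y\|\le\eta\|f_k\|$, and so $(1-\eta)\|f_k\|\le\|y\|\le(1+\eta)\|f_k\|$. We claim that
$$\|y\|^2+(T-\eta^2)\|f_k\|^2\ge\frac{1-2\eta+T}{1+\eta^2}\|y\|^2\qquad(0\le T\le1+2\eta+2\eta^2). \tag{3.7}$$
Both sides are affine in $T$, so it suffices to check the endpoints. At $T=0$, the left side is at least $(1-2\eta)(1-\eta)^{-2}\|y\|^2$. At the other endpoint, (3.7) reads $(1+\eta)^2\|f_k\|^2\ge\|y\|^2$. This proves the claim.

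The value $T=\tau$ is allowed in (3.7). Indeed, $1/\varepsilon_0=\eta+\sqrt{\eta^2+w}$, and both $\eta^2+w$ and $2\eta^2+2\eta$ are at most $(1+\eta^2)^2$. Hence $1<1+\tau<2/\varepsilon_1\le2(1+\eta+\eta^2)$.

Now combine (3.6), (3.7) and (C1′). For a plain step, $T=0$ gives $E_{k+1}\le b_3E_k$. For a momentum step, $T=\tau\le T_k$ and the Cauchy–Schwarz inequality give
$$E_{k+1}\le\big((1+\beta)\|e_k\|+\beta\|e_{k-1}\|\big)^2-cE_k\le b_1E_k+b_2E_{k-1}.$$

Set $V_k=E_{k+1}+\xi E_k$, so that $V_0\le(b_3+\xi)E_0$. For $k\ge1$, we have $V_k\le qV_{k-1}$ at a momentum step and $V_k\le(b_3+\xi)V_{k-1}$ at a plain step. The estimate follows by induction. At each stage it gives $E_{k+1}\le E_0$, which keeps the next iterate in $B_{\delta_0/2}(x_*)$. Consequently every $g_k$, and hence every $e_k$, lies in $N^\perp$. ∎

## 4. Examples

Both systems below are linear and nonsingular, with $x_*=0$. They satisfy Hypothesis 3.1, and all the assumptions on $F$ in [2], for any $\eta\in(0,\frac12)$ and large $\delta_0$. Each selected block is a single row, so (C1) holds with $K=1$.

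**Example 4.1** (failure of the recursion). Take $\theta=1$, $\gamma=\frac12$, $K=1$ and $0<t<\beta<C_2$. Let
$$F(x)=(x^{(1)},\ x^{(2)}-x^{(1)},\ \mu x^{(3)})^T,\qquad x_0=(1,t,M)^T,$$
where $\mu,M>0$ and $\mu M<t$. Algorithm 2.1 gives
$$x_1=(0,t,M)^T,\qquad \Delta_1=t^2,\qquad \beta_1=t,\qquad \sin^2\theta_1=\tfrac12,\qquad x_2=(0,0,M)^T.$$
Thus (C1)–(C3) hold at $k=1$. As $M\to\infty$, both $E_1/E_0$ and $E_2/E_0$ tend to $1$, whereas $b_1+b_2<1$ because $q<1$. So (1.3) fails for large $M$.

There is no conflict with Theorem 3.5, since $g_2\perp p_2$ violates (C3). However, $q(1+\xi)=q+b_2<1$ for small $\beta$, and then (1.2) fails at $k=1$ as well. It is therefore essential that the hypotheses hold along the whole sequence, and not merely until a residual tolerance is met.

**Example 4.2** (failure of [2, Theorem 3.13]). Fix parameters admissible for that theorem, with $K=1$. Let
$$F(x)=(x^{(1)},\ x^{(1)}\cos\phi+x^{(2)}\sin\phi)^T,$$
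with $\phi>0$ so small that $\sin^2\phi\le\gamma$ and $\cot^2\phi>\beta$. Choose $x_0\ne0$ with $F_2(x_0)=0$ and $\|x_0\|^4<\varepsilon$.

Plain steps project alternately onto the lines $F_1=0$ and $F_2=0$. Along them,
$$\|x_{k+1}\|=\|x_k\|\cos\phi,\qquad \|p_{k+1}\|=\|f_k\|=\|g_k\|=\|x_k\|\sin\phi,\qquad \sin\theta_k=\sin\phi.$$
Hence $\Delta_k<\varepsilon$, and (2.2) would give $|\beta_k|=\cot^2\phi>\beta$. Algorithm 2.2 therefore always takes the plain step, with $\beta_k=0$, and all hypotheses of [2, Theorem 3.13] hold. Yet $E_k=E_0\cos^{2k}\phi$. This contradicts (3.5) as soon as $\cos^2\phi>b_3+\xi$, which can be arranged whenever $b_3+\xi<1$.

The inequality $b_3+\xi<1$ can itself fail. The values $\eta=\frac1{10}$, $\gamma=\frac12$, $K=1$ are admissible with any sufficiently small $\beta$. They give $c>3$, so $\xi>-b_1>1$ for $\beta\le\frac14$.

## 5. Concluding remarks

The convergence theorem for ABNKAm follows from the identity (1.4) and a geometric series. The tangential cone condition serves only to control the first step and to identify the limit. The proof also shows that the fast rate comes from (C2) and (C3), which together force the step lengths to contract. As in [2], these are assumptions on the computed sequence. We have not addressed the question of which conditions on $F$ and $x_0$ guarantee them.

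## References

[1] P. M. Camerini, L. Fratta, and F. Maffioli, *On improving relaxation methods by modified gradient techniques*, Math. Programming Stud., 3 (1975), pp. 26–34.

[2] R. Ding, D. Wang, and J. Zou, *Average block nonlinear Kaczmarz methods with adaptive momentum for nonlinear systems of equations*, arXiv:2603.26381, 2026.

[3] B. Goujaud, A. Taylor, and A. Dieuleveut, *Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes*, arXiv:2210.06367, 2022.

[4] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), pp. 21–37.

[5] N. Jiang, W. Bao, L. Xing, and W. Li, *On convergence of greedy block nonlinear Kaczmarz methods with momentum*, arXiv:2503.10172, 2025.

[6] S. Kaczmarz, *Angenäherte Auflösung von Systemen linearer Gleichungen*, Bull. Int. Acad. Polon. Sci. Lett. A, 35 (1937), pp. 355–357.

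[7] B. Kaltenbacher, A. Neubauer, and O. Scherzer, *Iterative Regularization Methods for Nonlinear Ill-Posed Problems*, de Gruyter, Berlin, 2008.

[8] Y. Li, H. Shen, X. Shao, and J.-F. Yin, *Greedy residual Kaczmarz methods for tensor linear systems under the t-product*, arXiv:2612.34963, 2026.

[9] N. Loizou and P. Richtárik, *Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods*, Comput. Optim. Appl., 77 (2020), pp. 653–710.

[10] D. A. Lorenz and M. Winkler, *Minimal error momentum Bregman-Kaczmarz*, arXiv:2307.15435, 2023.

[11] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., 4 (1964), pp. 1–17.

[12] Q. Wang, W. Li, W. Bao, and X. Gao, *Nonlinear Kaczmarz algorithms and their convergence*, J. Comput. Appl. Math., 399 (2022), 113720.

[13] A.-Q. Xiao and J.-F. Yin, *On averaging block Kaczmarz methods for solving nonlinear systems of equations*, arXiv:2307.15283, 2023.

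[14] Y. Zeng, D. Han, Y. Su, and J. Xie, *On adaptive stochastic heavy ball momentum for solving linear systems*, arXiv:2305.05482, 2023.
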